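# Identifying Metric Structures of Deep Latent Variable Models without Injectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic distances in a latent space are known to be identifiable when the decoder embeds a compact manifold. This leaves out the standard variational autoencoder, whose latent space is unbounded and whose decoder may cross itself or lose rank. We prove identifiability of distances, angles and volumes without assuming compactness, injectivity, full rank or a common decoder image. It suffices that the decoder is injective almost everywhere and that three exceptional sets have zero $(n-1)$-dimensional measure, where $n$ is the latent dimension. Under a Gaussian prior, these conditions hold for almost all weights of every multilayer perceptron with standard differentiable activations and widths at least $n+1$. Both the measure condition and the width are sharp. For proper analytic decoders we obtain an exact criterion: distances are identifiable if and only if the decoders are injective almost everywhere.

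## 1 Introduction

Retraining a latent variable model changes its latent coordinates, so conclusions should rest on quantities that the data determine. Syrota et al. (2025) showed that geodesic distances under the decoder's pullback metric are such quantities. Their theorem concerns injective, full-rank decoders that map a compact latent space onto a common manifold.

A variational autoencoder (VAE) guarantees none of this, and the conclusion can fail. For example, wrap a one-dimensional Gaussian latent variable exactly once around a circle, so that the output is uniform. The circle is then cut at one point, and observations on opposite sides of the cut are far apart in the latent space. Rotating the decoder moves the cut and leaves the data distribution unchanged.

Syrota et al. single out injectivity as their most restrictive assumption. They ask for a theory without it and suggest weak injectivity as a candidate. The recent extension of their theorem (Syrota et al., 2026) still requires an embedding of a compact manifold.

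**In this paper**, we answer that question. We prove the isometry theorem under conditions that allow self-intersections, singular points and unbounded latent spaces (Theorem 4.3). We verify these conditions for almost every network whose layers are wider than its latent space (Theorem 4.4), and we characterize identifiability exactly for proper analytic decoders (Theorem 4.5). Counterexamples show that the conditions are sharp and that weak injectivity does not suffice.

## 2 Background and notation

We first fix the setting. Earlier work is discussed in Sec. 6.

**A model** $\theta=(f,P_Z)$ consists of a $C^1$ decoder $f:\mathcal Z\to\mathbb R^D$ and a prior $P_Z$ with a continuous positive density $p$. The latent space $\mathcal Z$ is a connected smooth manifold of dimension $n\ge1$, possibly with boundary or corners. It may differ between models, and so may $n$.

Densities, Hausdorff measures $\mathcal H^k$ and the Jacobian $J_f=\sqrt{\det(\mathrm df^\top \mathrm df)}$ refer to the Euclidean metric on $\mathbb R^D$ and to a fixed background metric on $\mathcal Z$, which is Euclidean if $\mathcal Z\subseteq\mathbb R^n$. A point is *regular* if $J_f>0$ there, and *critical* otherwise.

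**Equivalent models** have the same distribution of observations, $P_{\theta_a}=P_{\theta_b}$. Like Xi and Bloem-Reddy (2023) and Syrota et al. (2025), we assume a fixed noise mechanism for which this holds exactly when the noise-free laws $\mu_\theta=f_\#P_Z$ agree. Additive Gaussian noise of known covariance is an example.

**The pullback metric** is $g^f=f^*g^{\mathcal D}$, where $g^{\mathcal D}$ is any fixed Riemannian metric on $\mathbb R^D$. Other Riemannian observation spaces are included by embedding them isometrically. Writing $\ell$ for $g^{\mathcal D}$-length, the geodesic distance is
$$d_f(z,z')=\inf_\gamma \ell(f\circ\gamma),$$
where $\gamma$ ranges over piecewise $C^1$ latent curves from $z$ to $z'$. It is a continuous pseudometric. If $z$ is regular, then $d_f(z,z')>0$ for all $z'\ne z$.

If $f$ crosses itself, $d_f$ differs from the shortest-path distance in $f(\mathcal Z)$, because a latent curve cannot change sheets at a crossing. The difficulty is to decide from the data which sheets continue which.

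## 3 Problem statement

### 3.1 Assumptions on the model

Syrota et al. (2025) take smooth decoders and assume that **(A1)** $\mathcal Z$ is compact, **(A2)** $f$ is injective, **(A3)** every point is regular, and **(A4)** all decoders have the same image. Our conditions use the following map.

**Definition 3.1.** The *signature* of a regular point $z$ is
$$s(z)=\big(f(z),\ \operatorname{im}\mathrm df_z,\ \rho(z)\big)\in\mathbb R^D\times \mathrm{Gr}(n,D)\times(0,\infty),\qquad \rho=p/J_f,$$
where $\mathrm{Gr}(n,D)$ is the space of $n$-dimensional subspaces of $\mathbb R^D$. We define three exceptional sets.

- $C_\theta\subseteq\mathcal Z$ is the set of critical points.
- $T_\theta\subseteq\mathcal Z$ is the set of *twins*: regular points that share their signature with another regular point.
- $E_\theta\subseteq\mathbb R^D$ is the set of *hidden ends*: limits of $f(z_j)$ along sequences of regular points that leave every compact subset of $\mathcal Z$ and for which $\rho(z_j)$ converges in $(0,\infty)$.

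The signature records position, tangent plane and data density. The cut in the circle of Sec. 1 is a hidden end.

We call $\theta$ **admissible** if

- **B1** $f$ is injective on some subset of $\mathcal Z$ of full measure;
- **B2** $\mathcal H^{n-1}(C_\theta)=0$;
- **B3** $\mathcal H^{n-1}(T_\theta)=0$;
- **B4** $\mathcal H^{n-1}(E_\theta)=0$.

Under A1–A3, condition B1 holds and all three sets are empty. An admissible decoder may cross itself along entire hypersurfaces.

### 3.2 Identifiability of distances

Without an inverse decoder, we must require that the distance does not depend on which preimages of two observations are selected.

**Problem 1.** Find classes of models that *identify distances*, meaning that there are functions $\delta_\mu$, depending only on the law $\mu$, such that every model in the class satisfies
$$d_f(z,z')=\delta_{\mu_\theta}\big(f(z),f(z')\big)\qquad\text{for almost every }(z,z').\tag{1}$$

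## 4 Main results

**Strategy and results at a glance.** The data distribution determines almost every signature, so we match the latent spaces of two models by matching signatures. The tangent plane separates crossing sheets, and the density prevents matched points from escaping to infinity. The matching can break down only on a set that almost every line segment avoids, and such a set has no effect on distances. We give sketches here, standard tools in Appendix A and complete proofs in Appendix B.

### 4.1 Identifiability via signatures

Some injectivity is unavoidable.

**Proposition 4.1.** *If $C_\theta$ has measure zero and (1) holds for some function, then $\theta$ satisfies B1.*

*Proof sketch.* Two typical points with the same image have the same distance to every other point, so they are at distance zero.

**Lemma 4.2.** *Let $\theta_a,\theta_b$ be equivalent models that satisfy B1 and have critical sets of measure zero. Then their latent dimensions agree, and for almost every $z\in\mathcal Z_a$ there is a regular $w\in\mathcal Z_b$ with $s_b(w)=s_a(z)$.*

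*Proof sketch.* By the area formula, $\rho$ is the density of $\mu_\theta$ with respect to $\mathcal H^n$. Two $n$-dimensional submanifolds are tangent at $\mathcal H^n$-almost every common point.

**Theorem 4.3.** *Let $\theta_a,\theta_b$ be equivalent admissible models. Then they have the same latent dimension $n$. There are open sets $U_a\subseteq\mathcal Z_a$ and $U_b\subseteq\mathcal Z_b$ of regular points, with $\mathcal H^{n-1}$-null complements, and a $C^1$ diffeomorphism $A:U_a\to U_b$ such that*
$$f_b\circ A=f_a,\qquad A^*g^{f_b}=g^{f_a},\qquad A_\#P_{Z_a}=P_{Z_b},$$
*and*
$$d_{f_b}\big(A(z),A(z')\big)=d_{f_a}(z,z')\qquad\text{for all }z,z'\in U_a.\tag{2}$$
*The distances in (2) are those of the full latent spaces. In particular, the class of all admissible models identifies distances.*

*The map $A$ is as smooth as the decoders. If both models also satisfy A1 and A3, it extends to a Riemannian isometry $\mathcal Z_a\to\mathcal Z_b$.*

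*Proof sketch.* After removing an $\mathcal H^{n-1}$-null set of observations, $A=s_b^{-1}\circ s_a$ is defined and continuous everywhere. It carries almost every segment to a curve with the same decoded length.

The identifiability theorems of Syrota et al. (2025, Theorems 4.5 and 4.7) are a special case. Their conclusions do not involve the priors, so under A1–A4 we may take $p\propto J_f$ in each model. Both models are then admissible and generate the uniform law on the common image.

Since $A$ preserves the priors, we can couple the two models by $Z_i^b=A(Z_i^a)$ and use the same noise. Hence the joint law of noisy observations $X_1,\dots,X_m$ and their latent distances $d_f(Z_i,Z_j)$ is identifiable. So is the posterior law of those distances.

### 4.2 Identifiability for almost every network

We call a function *definable* if it is definable in the o-minimal structure of Appendix A. This includes every function built from polynomials, $\exp$, $\log$ and the Gaussian distribution function by finitely many arithmetic operations, compositions and case distinctions.

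An *activation* is a definable $C^1$ function $\sigma:\mathbb R\to\mathbb R$ that is constant on no interval. Examples are the identity, tanh, sigmoid, softplus, the standard ELU, GELU and SiLU. Monotonicity is not required.

A prior is *standard* in either of two cases:

- $\mathcal Z\subset\mathbb R^n$ is compact.
- $\mathcal Z=\mathbb R^n$ and $-\log p(z)/q(z)\to1$ as $|z|\to\infty$, where $q$ is continuous, definable, positive away from $0$ and positively homogeneous of some degree $\alpha>0$.

The second case includes nondegenerate Gaussians, their finite mixtures, and Laplace priors.

**Theorem 4.4.** *Fix a standard prior and one of the following families of decoders.*

1. *Multilayer perceptrons $f=\Lambda_r\circ\dots\circ\Lambda_1$ with $\Lambda_j(y)=\sigma_j(W_jy+\beta_j)$, where each $\sigma_j$ is an activation and each layer has at least $n+1$ outputs. The weights are $\omega=(W_j,\beta_j)_{j\le r}$.*
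2. *Decoders with a linear skip connection, $f(z)=h(\lambda z)+Lz$, where $h:\mathbb R^n\to\mathbb R^D$ is any fixed definable $C^1$ map and $D\ge n+1$. The weights are $\omega=(\lambda,L)\in(0,\infty)\times\mathbb R^{D\times n}$.*

*Then the model is admissible for all $\omega$ outside a closed set of Lebesgue measure zero.*

Theorem 4.3 therefore applies to any two such models with the same data distribution, even if their depths, widths, activations and priors differ. In part 2, the map $h$ may contain convolutions, attention and narrow layers.

*Proof sketch.* A dimension count, layer by layer, shows that critical points and tangential self-intersections have dimension at most $n-2$. For B4, a hidden end requires $J_f$ to decay at exactly the rate of the prior. Rescaling the input changes the first rate and leaves the second fixed, so this coincidence costs one more dimension.

### 4.3 An exact criterion for analytic decoders

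Call a model *proper analytic* if $\mathcal Z$ is a real analytic manifold without boundary and $f$ is real analytic, proper and regular at some point. Properness means that preimages of compact sets are compact, and it is automatic for compact $\mathcal Z$. For these models B2 and B3 can be dropped, and no weights need to be excluded beyond those that violate B1.

**Theorem 4.5.** *A class of proper analytic models identifies distances if and only if all its members satisfy B1.*

*Moreover, let $\theta_a$ be proper analytic and satisfy B1. Let $\theta_b$ be any equivalent model with an analytic decoder, of any latent dimension and rank. Then $B=f_a^{-1}\circ f_b$ is well defined on a subset of $\mathcal Z_b$ of full measure, and on that set*
$$d_{f_a}\big(B(w),B(w')\big)\le d_{f_b}(w,w').\tag{3}$$

*Sufficiency and (3) also hold when latent spaces are closed balls or cubes in $\mathbb R^n$, provided analyticity and B1 are imposed on an open neighbourhood.*

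*Proof sketch.* We lift an analytic arc through $f_a$. Near a singular value the lift is a power series in $t^{1/m}$. If the least such $m$ were even, an interval of points on the arc would have two preimages. So $m$ is odd and the lift passes continuously through the singularity.

### 4.4 Main takeaways

- Self-intersections, singular points and unbounded latent spaces are compatible with an identifiable geometry (Theorem 4.3).
- One spare unit per layer gives identifiability for Gaussian VAEs outside a null set of weights (Theorem 4.4).
- For proper analytic decoders, injectivity almost everywhere is exactly what is needed. Any other analytic model of the same data can only overestimate the distances (Theorem 4.5).

## 5 Examples

We examine the limits of the theory through explicit examples, with $g^{\mathcal D}$ Euclidean. In each of the first three, $n=1$ and exactly one of B2–B4 fails, on a finite set. Taking products with the identity decoder on a uniformly distributed cube $[0,1]^{n-1}$ gives examples for every $n$. Thus **in none of B2–B4 can zero measure be relaxed to finite measure.**

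**Twins, and the failure of weak injectivity.** Give $[-2,2]$ the uniform prior. Let $\psi(t)=\exp(-1/(t^2-1)^2)$, with $\psi(\pm1)=0$. Let $r(t)=-t$ for $|t|<1$ and $r(t)=t$ otherwise. Put
$$f_a(t)=\big(t^2,\ t\psi(t)\big),\qquad f_b(t)=f_a(r(t))=\big(t^2,\ \operatorname{sgn}(t^2-1)\,t\psi(t)\big).$$
Both maps are smooth immersions, and both are injective except that $1$ and $-1$ are twins. The models are equivalent because $r$ preserves the prior.

For $0<t<1<t'<2$, the observations $f_a(t)$ and $f_a(t')$ are at distance $\int_t^{t'}|f_a'|$ in the first model and $\int_{-t}^{t'}|f_a'|$ in the second. These differ. The decoders satisfy A1, A3 and A4, and they are weakly injective and observably injective in the sense of Kivva et al. (2022). Neither notion can therefore replace A2. The example also shows that Theorem 4.5 fails for $C^\infty$ decoders.

**Critical points.** Keep the prior and let $\phi(t)=\int_0^t\psi\big/\int_0^1\psi$. Put $f_a=(\phi^2,\phi^3-\phi)$ and $f_b=f_a\circ r$. Both maps are smooth because $\phi^3-\phi$ vanishes to infinite order at $\pm1$. These two points are the only critical points and form the only collision, so there are no twins. The distances are given by the same two integrals and again differ.

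**Hidden ends.** Give $\mathbb R$ the standard Gaussian prior, with distribution function $\Phi$. Let $f_a=(\cos2\pi\Phi,\sin2\pi\Phi)$ and $f_b=-f_a$. Both are injective analytic immersions that generate the uniform law on the circle, and each has one hidden end. Observations just above and below $(1,0)$ are at distance nearly $2\pi$ in the first model and nearly $0$ in the second. So properness cannot be dropped from Theorem 4.5.

**Width $n$ is not enough.** The map
$$f(z)=(\tanh 2z_1-\tanh z_1,\ \tanh z_2,\dots,\tanh z_n)$$
on $\mathbb R^n$ is a network with widths $n+1$ and $n$. Its first coordinate vanishes at $z_1=0$, is positive for $z_1>0$ and tends to $0$ as $z_1\to\infty$. Hence two regular points have the same image.

By the inverse function theorem, for all nearby weights two disjoint open sets are mapped diffeomorphically onto the same open set. Thus B1 fails on an open set of weights, and appending layers cannot repair this. The critical set of these two-layer networks is null by analyticity, so (1) fails by Proposition 4.1.

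**Self-intersections are not exceptional.** The map $(z_1^2,z_1^3-z_1,z_2,\dots,z_n)$ crosses itself transversally at $z_1=\pm1$. Tanh networks approximate it in $C^1$ on compact sets (Hornik, 1991), and transversal crossings persist under small $C^1$ perturbations. Theorem 4.4 therefore covers open sets of weights on which A2 is false.

## 6 Relations to existing work

**Identifiable latent geometry** was established by Syrota et al. (2025), using the indeterminacy transformations of Xi and Bloem-Reddy (2023). Syrota et al. (2026) show that the transformation is an isomorphism of metric measure spaces, also for encoders, and study its recovery from unpaired samples. Both papers work with diffeomorphisms onto a compact embedded manifold, so that $f_b^{-1}\circ f_a$ is available from the start. In our setting its existence and continuity have to be proved. Nelson et al. (2026) obtain approximate identifiability up to rigid motions, again for diffeomorphic decoders.

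**Relaxations of injectivity** are studied by Kivva et al. (2022), who prove affine identifiability results for piecewise affine decoders with Gaussian mixture priors. Condition B1 is essentially their observable injectivity, which they show to be generic for certain ReLU and leaky ReLU architectures.

**Self-intersecting manifolds** are classically separated by adjoining tangent planes. Tinarrage (2019) uses this lift to recover the homology of an immersed manifold from data. The recovery of a generic smooth map, up to reparametrization, from its image is a theme of singularity theory (Gaffney and Wilson, 1983). We add the density to the lift, which is what handles non-proper decoders, and we determine how large the exceptional sets may be. The parity argument behind Theorem 4.5 is in the spirit of Kurdyka's (1988) arc-symmetric sets.

**Generic injectivity** usually requires $2n+1$ coordinates, as in Whitney's theorem and its network versions (Puthawala et al., 2022; Amir et al., 2023). For generic linear maps, $n+1$ coordinates give injectivity almost everywhere (Barański et al., 2020). Our dimension counts are of the same kind as those of Amir et al. By Sec. 5, injectivity almost everywhere does not by itself identify distances, so we must also control tangencies, critical points and ends.

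## 7 Weaknesses and open questions

**Both models must be admissible.** Some restriction on the competing model is necessary. For the identity decoder with $n\ge2$, deleting a closed $(n-1)$-dimensional disc from the latent space preserves the data law and lengthens distances. We do not show that training avoids the exceptional weights of Theorem 4.4. On $\mathbb R^n$, that set also depends on the prior through $q$.

**Differentiability is used.** ReLU decoders have discontinuous signatures and are not covered. Layers with shared weights are covered only in the presence of a skip connection.

**The results are exact.** We keep the assumption of a fixed noise mechanism and require equal distributions. Error bounds for approximately equal distributions remain open in this setting.

## 8 Conclusion

The metric structure of a latent variable model can be identified without requiring its decoder to be an embedding. Tangent planes and densities, both determined by the data, show how the sheets of the decoded manifold are joined. This extends the guarantees for latent distances to Gaussian VAEs with almost any weights, as soon as every layer is wider than the latent space.

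## Appendix A. Geometric tools

### A.1 Differentiable and analytic maps

A regular point of a $C^1$ map $f$ has a compact neighbourhood $V$, inside one chart, on which $f$ has a *left inverse*. This is a $C^1$ map $\pi$ from a neighbourhood of $f(V)$ to $\mathbb R^n$ with $\pi\circ f=\mathrm{id}$ on $V$. It can be chosen as smooth as $f$. Thus $f$ is locally Lipschitz everywhere and locally bi-Lipschitz at regular points, which gives:

**(N)** Images of $\mathcal H^k$-null sets are $\mathcal H^k$-null. The regular points mapped into an $\mathcal H^k$-null set form an $\mathcal H^k$-null set.

The *area formula* (Federer, 1969) states that $\int_I (u\circ f)J_f=\int_{f(I)}u\,\mathrm d\mathcal H^n$ whenever $f$ is injective on the Borel set $I$ and $u\ge0$ is Borel.

The *curve selection lemma* (Łojasiewicz, 1965) concerns a set $X$ given near a point $x\in\overline X$ by finitely many analytic equations and inequalities. It provides an analytic curve $\gamma$ on some interval $(-\varepsilon,\varepsilon)$ with $\gamma(0)=x$ and $\gamma(\tau)\in X$ for $\tau>0$.

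### A.2 Definable sets

We work in the expansion of the real field by all Pfaffian functions, which is o-minimal (Wilkie, 1999). It contains $\exp$ and the Gaussian distribution function. Anything described by a first-order formula in definable objects is definable, including closures, images and derivatives.

Set $\dim\emptyset=-\infty$. We use the following facts (van den Dries, 1998; van den Dries and Miller, 1996).

- **(D1)** For each finite $r$, a definable set is a finite union of $C^r$ submanifolds, called cells. Its dimension is the largest dimension of a cell, so it is $\mathcal H^k$-null exactly when its dimension is less than $k$. Definable sets of dimension zero are finite. Definable maps do not increase dimension.
- **(D2)** If $X\subseteq Y\times Y'$ is definable with fibres $X_y$, then the sets $Y_d=\{y:\dim X_y=d\}$ are definable, and $\dim X=\max_{d\ge0}(d+\dim Y_d)$.
- **(D3)** If $X$ is definable and nonempty, then $\dim(\overline X\setminus X)<\dim X$.

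**Lemma A.1.** *Let $Y$ and $X\subseteq Y\times\mathbb R^N$ be definable, and suppose that every fibre $X_y$ has codimension at least $c$ in $\mathbb R^N$. Then for almost every $\omega$, the set $\{y:(y,\omega)\in X\}$ has dimension at most $\dim Y-c$.*

*Proof.* By (D2), $\dim X\le\dim Y+N-c$. By (D2) for the other projection, the $\omega$ with larger fibres form a set of dimension less than $N$. ∎

**Lemma A.2.** *Let $F(y,\omega)$ be a definable $C^1$ map from an open set to $\mathbb R^k$, with $\partial_\omega F$ surjective everywhere. Then for almost every $\omega$, the derivative $\partial_yF$ is surjective at every zero of $F(\cdot,\omega)$.*

*Proof.* The zero set is a definable $C^1$ manifold. The points where $\partial_yF$ is not surjective are the critical points of its projection to $\omega$. Split it into $C^r$ cells with $r$ large. A critical point remains critical for the projection restricted to its cell, and Sard's theorem applies on each cell. ∎

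## Appendix B. Proofs

### B.1 Proofs of Proposition 4.1 and Lemma 4.2

*Proof of Proposition 4.1.* By Fubini's theorem there is a set $I$ of regular points, of full measure, such that for each $z\in I$ equation (1) holds for almost every $z'$. Suppose $z_1,z_2\in I$ and $f(z_1)=f(z_2)$. Then $d_f(z_1,\cdot)=d_f(z_2,\cdot)$ almost everywhere, and hence everywhere by continuity. So $d_f(z_1,z_2)=0$. Since $z_1$ is regular, $z_1=z_2$. ∎

*Proof of Lemma 4.2.* Let $\mu$ be the common noise-free law. In each model choose a $\sigma$-compact set $I$ of full measure that consists of regular interior points and on which $f$ is injective. For Borel $S\subseteq\mathbb R^D$, the area formula gives
$$\mu(S)=\int_{S\cap f(I)}\rho\circ(f|_I)^{-1}\,\mathrm d\mathcal H^n.\tag{4}$$
So $\mu$ vanishes on $\mathcal H^n$-null sets and is carried by a set of $\sigma$-finite $\mathcal H^n$-measure. This determines $n$. By uniqueness of densities, $\mu$-almost every $x$ can be written as $f_a(z)=f_b(w)$ with $z\in I_a$, $w\in I_b$ and $\rho_a(z)=\rho_b(w)$.

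Cover $I_a$ and $I_b$ by countably many open sets on which the decoders are embeddings. Let $M_a$ and $M_b$ be the images of one such set from each model. Suppose $x\in M_a\cap M_b$ and $T_xM_a\ne T_xM_b$. Then some $C^1$ function near $x$ vanishes on $M_b$ and has nonzero differential on $T_xM_a$. Near $x$, the intersection therefore lies in a hypersurface of $M_a$.

Hence such points $x$ form an $\mathcal H^n$-null set, which is $\mu$-null by (4). So the signatures of $z$ and $w$ agree for $\mu$-almost every $x$. Since $p_a>0$, this covers almost every $z$. ∎

### B.2 Proof of Theorem 4.3

Fix a countable atlas whose charts have convex images, analytic if the latent space is analytic. A *segment* $[u,v]$ is a straight segment in one of these charts. "Almost every segment" refers to the pair of endpoints, in each chart.

**Lemma B.1.** *Let $f_a,f_b$ be $C^1$ decoders, let $G\subseteq\mathcal Z_a$ have full measure, and let $A:G\to\mathcal Z_b$ be continuous. Suppose that*
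$$d_{f_b}(A(u),A(v))\le\ell(f_a\circ[u,v])$$
*for almost every segment. Then $d_{f_b}(A(z),A(z'))\le d_{f_a}(z,z')$ for all $z,z'\in G$.*

*Proof.* Split a piecewise $C^1$ curve from $z$ to $z'$ into $C^1$ pieces, each inside one chart. On each piece, the piecewise linear interpolants converge uniformly, together with their derivatives. So for every $\varepsilon>0$ there is a polygon from $z$ to $z'$ with decoded length at most $d_{f_a}(z,z')+\varepsilon$.

The decoded length depends continuously on the vertices. For almost every nearby choice of vertices, all of them lie in $G$ and every edge satisfies the hypothesis. Sum over the edges and let these vertices converge to the original ones. Continuity of $d_{f_b}$, and of $A$ at $z$ and $z'$, gives $d_{f_b}(A(z),A(z'))\le d_{f_a}(z,z')+\varepsilon$. ∎

We now prove the theorem. The latent dimensions agree by Lemma 4.2.

**Step 1: removing exceptional observations.** Put
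$$N=E_{\theta_a}\cup E_{\theta_b}\cup f_a(C_{\theta_a}\cup T_{\theta_a})\cup f_b(C_{\theta_b}\cup T_{\theta_b}),$$
and let $G_a=\mathcal Z_a\setminus f_a^{-1}(N)$ and $G_b=\mathcal Z_b\setminus f_b^{-1}(N)$. By B2–B4 and (N), the set $N$ is $\mathcal H^{n-1}$-null. By B2 and (N), so are the complements of $G_a$ and $G_b$. In particular $G_a$ and $G_b$ are dense. They consist of regular points that are not twins.

**Step 2: matching signatures.** Let $z\in G_a$, and let $w_j$ be regular points with $s_b(w_j)\to s_a(z)$. We claim that $w_j$ converges to a point of $G_b$, and that this is the unique point with signature $s_a(z)$.

No subsequence can leave every compact set, since then $f_a(z)$ would lie in $E_{\theta_b}\subseteq N$. So every subsequence has a cluster point $w$. It satisfies $f_b(w)=f_a(z)\notin N$, whence $w\in G_b$. The signature is continuous at $w$, so $s_b(w)=s_a(z)$. As $w$ is not a twin, it is the only point with this signature. This proves the claim.

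By Lemma 4.2, every $z\in G_a$ is a limit of points whose signatures occur in model $b$. So a sequence $w_j$ as above exists, and $A=s_b^{-1}\circ s_a$ is defined on all of $G_a$. If $z_j\to z$ in $G_a$, the claim applied to $w_j=A(z_j)$ shows that $A(z_j)\to A(z)$. By symmetry, $A:G_a\to G_b$ is a homeomorphism with inverse $B=s_a^{-1}\circ s_b$.

**Step 3: smoothness.** Let $z\in G_a$. Choose a compact neighbourhood $V$ of $A(z)$ on which $f_b$ has a left inverse $\pi$. Choose an open neighbourhood $U$ of $z$, consisting of regular points, with $A(U\cap G_a)\subseteq V$. Since $G_a$ is dense and $f_b(V)$ is closed, $f_a(U)\subseteq f_b(V)$. Hence $\pi\circ f_a:U\to V$ extends $A$, is as smooth as the decoders, and satisfies $f_b\circ A=f_a$.

These local extensions agree on overlaps by density. So $A$ and $B$ extend to open sets $U_a'\supseteq G_a$ and $U_b'\supseteq G_b$. Put
$$U_a=U_a'\cap A^{-1}(U_b'),\qquad U_b=U_b'\cap B^{-1}(U_a').$$
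These open sets contain $G_a$ and $G_b$. By density, $A$ and $B$ are mutually inverse on them.

The chain rule applied to $f_b\circ A=f_a$ gives $A^*g^{f_b}=g^{f_a}$ and $J_{f_a}=(J_{f_b}\circ A)\,|\det\mathrm dA|$. Also $\rho_a=\rho_b\circ A$ on $G_a$, and hence on $U_a$. Therefore $p_a=(p_b\circ A)\,|\det\mathrm dA|$, which means $A_\#P_{Z_a}=P_{Z_b}$.

**Step 4: distances.** In a chart, let $S$ be the complement of $U_a$. It is $\sigma$-compact and $\mathcal H^{n-1}$-null. For each vector $v\neq0$, its orthogonal projection onto $v^\perp$ is null, so the line $u+\mathbb Rv$ misses $S$ for almost every $u$. (If $n=1$, then $S$ is empty.) By Fubini's theorem, almost every segment lies in $U_a$.

The map $A$ carries such a segment to a $C^1$ curve with the same decoded curve. Lemma B.1 gives "$\le$" in (2), and symmetry gives equality.

To obtain (1), choose one admissible model $\theta_a$ for each law $\mu$. Define $\delta_\mu(f_a(z),f_a(z'))=d_{f_a}(z,z')$ for $z,z'$ in a set of full measure on which $f_a$ is injective. Since $A$ preserves the priors, (2) shows that the same function works for every equivalent admissible model.

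**Step 5: compact immersions.** Under A1 and A3, each $d_f$ is a complete metric that induces the topology of $\mathcal Z$. The isometry $A$ between dense subsets extends to a distance-preserving homeomorphism $\mathcal Z_a\to\mathcal Z_b$. The extension satisfies $f_b\circ A=f_a$, so it is locally of the form $\pi\circ f_a$, and likewise for its inverse. It is therefore a diffeomorphism, and a Riemannian isometry by the chain rule. ∎

### B.3 Proof of Theorem 4.4

Let $h:\mathbb R^n\to\mathbb R^m$ be definable and $C^1$. Let $\Sigma(h)$ be the definable set of points that are critical, or that share both their value and their tangent plane $\operatorname{im}\mathrm dh$ with another regular point. Call $h$ *untangled* if $\dim\Sigma(h)\le n-2$.

To show that $h$ is untangled, it suffices to find a definable set $S$ with $\dim S\le n-2$ outside which all points are regular and no two points share value and tangent plane. Indeed, every point of $\Sigma(h)\setminus S$ is then a regular point mapped into $h(S)$. So $\Sigma(h)$ is $\mathcal H^{n-1}$-null by (N), and (D1) applies.

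**Lemma B.2.** *Let $h$ be untangled and put $\Omega=\mathbb R^n\setminus\overline{\Sigma(h)}$. Then*
$$Y_0=\{(z,z')\in\Omega^2:z\ne z',\ h(z)=h(z')\}$$
*has dimension at most $n-1$. Consequently $h$ satisfies B1–B3 for every prior.*

*Proof.* The tangent space at $(z,z')$ of a cell of $Y_0$ lies in $\{(v,v'):\mathrm dh_zv=\mathrm dh_{z'}v'\}$. This space is isomorphic to the intersection of two distinct $n$-planes, so its dimension is at most $n-1$. The map $h$ is injective outside $\overline{\Sigma(h)}$ and the projection of $Y_0$. Both sets are null by (D1) and (D3), which gives B1. Conditions B2 and B3 hold because $C_\theta\cup T_\theta\subseteq\Sigma(h)$. ∎

**Lemma B.3.** *Let $h:\mathbb R^n\to\mathbb R^m$ be untangled, let $\sigma$ be an activation and let $k\ge n+1$. Put $\Lambda(y)=\sigma(Wy+\beta)$. Then $f=\Lambda\circ h$ is untangled for almost every $(W,\beta)\in\mathbb R^{k\times m}\times\mathbb R^k$.*

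*Proof.* The zero set of $\sigma'$ is definable and contains no interval, so it is finite. By Rolle's theorem, $\sigma$ is finite-to-one. Write $(W_i,\beta_i)$ for the weights of unit $i$.

Fix $y\in\mathbb R^m$ and $\xi\ne0$. The equation $\mathrm d\Lambda_y\xi=0$ says that $\sigma'(W_iy+\beta_i)\,W_i\xi=0$ for every $i$. This confines the weights of each unit to finitely many hyperplanes. Hence
$$\{(W,\beta):\mathrm d\Lambda_y\xi=0\}\ \text{ has codimension at least }k.\tag{5}$$
Take $\Omega$ and $Y_0$ from Lemma B.2. We bound three sets, each for almost all weights.

*(i) Critical points.* Apply (5) with $y=h(z)$ and $\xi=\mathrm dh_zv$, where $(z,v)\in\Omega\times S^{n-1}$. By Lemma A.1, the critical points of $f$ in $\Omega$ form a set of dimension at most $2n-1-k\le n-2$.

*(ii) Old collisions that become tangential.* Fix $(z,z')\in Y_0$ and put $y=h(z)$. The sum of the two tangent planes of $h$ contains a subspace $V$ of dimension $n+1$. The unit sphere of $V$ has dimension $n<k$. By (5) and Lemma A.1, $\mathrm d\Lambda_y$ is injective on $V$ for almost all weights. So the definable set of weights for which
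$$\dim(\operatorname{im}\mathrm df_z+\operatorname{im}\mathrm df_{z'})\le n\tag{6}$$
has codimension at least one. By Lemma A.1 again, the pairs in $Y_0$ that satisfy (6) form a set of dimension at most $n-2$.

*(iii) New collisions.* Let $Y_1=\{(z,z')\in\Omega^2:h(z)\ne h(z')\}$, which is open. For a fixed pair in $Y_1$, the pre-activations
$$(u_i,u_i')=(W_ih(z)+\beta_i,\ W_ih(z')+\beta_i)$$
are a surjective linear function of $(W_i,\beta_i)$. The set $\{\sigma(u)=\sigma(u')\}\subset\mathbb R^2$ has dimension one, and the set $\{\sigma'(u)=\sigma'(u')=0\}$ is finite.

Call the pair *degenerate* for given weights if $\sigma'(u_i)=\sigma'(u_i')=0$ for some $i$. The weights for which it is degenerate and satisfies $f(z)=f(z')$ have codimension at least $2+(k-1)$. By Lemma A.1, degenerate collisions form a set of dimension at most $2n-k-1\le n-2$.

Now consider $F=f(z)-f(z')$ on the open set of all $(z,z',W,\beta)$ with $(z,z')\in Y_1$ nondegenerate. Its $i$th component involves only the weights of unit $i$, and its derivative in those weights is nonzero. So the derivative of $F$ in the weights is surjective. By Lemma A.2, for almost all weights every nondegenerate collision satisfies $\operatorname{im}\mathrm df_z+\operatorname{im}\mathrm df_{z'}=\mathbb R^k$. Since $k>n$, the two planes differ.

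Let $S$ be the union of $\overline{\Sigma(h)}$, the set in (i), and both projections of the exceptional pairs in (ii) and of the degenerate collisions in (iii). Then $\dim S\le n-2$. Outside $S$, all points are regular for $f$ and no two share value and tangent plane. ∎

It remains to control hidden ends. Let $q$ and $\alpha$ be as in the definition of a standard prior on $\mathbb R^n$. Define $K(f)$ as the set of limits of $f(z_j)$ along sequences of regular points with
$$|z_j|\to\infty,\qquad -\log J_f(z_j)/q(z_j)\to1.$$

**Lemma B.4.** *Let $f:\mathbb R^n\to\mathbb R^D$ be definable and $C^1$. Then $E_\theta\subseteq K(f)$. Moreover, $f_t(z)=f(tz)$ satisfies $\dim K(f_t)\le n-2$ for almost every $t>0$.*

*Proof.* Along a sequence that defines a hidden end, $\log J_f=\log p+O(1)$ and $q\to\infty$. This gives the inclusion.

The definable set
$$X=\Big\{\Big(f(z),\ \frac{-\log J_f(z)}{q(z)},\ \frac1{|z|}\Big):z\ne0,\ J_f(z)>0\Big\}$$
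has dimension at most $n$. Its last coordinate is positive, so by (D3) the set
$$X_\infty=\{(x,\kappa):(x,\kappa,0)\in\overline X\}$$
has dimension at most $n-1$. By (D2), the slice $\{x:(x,\kappa)\in X_\infty\}$ has dimension at most $n-2$ for almost every $\kappa$.

Finally, $J_{f_t}(z)=t^nJ_f(tz)$ and $q(tz)=t^\alpha q(z)$. Hence, as $|z|\to\infty$,
$$\frac{-\log J_{f_t}(z)}{q(z)}=t^\alpha\,\frac{-\log J_f(tz)}{q(tz)}+o(1).$$
So $K(f_t)$ is exactly the slice at $\kappa=t^{-\alpha}$. ∎

*Proof of Theorem 4.4.* The sets $\Sigma(f_\omega)$ and $K(f_\omega)$ form definable families in $\omega$. By (D2), the sets
$$\mathcal N_1=\{\omega:\dim\Sigma(f_\omega)\ge n-1\},\qquad \mathcal N_2=\{\omega:\dim K(f_\omega)\ge n-1\}$$
are definable and hence measurable. If $\mathcal Z$ is compact there are no hidden ends, and we put $\mathcal N_2=\emptyset$. By Lemmas B.2 and B.4, the model is admissible outside $\mathcal N_1\cup\mathcal N_2$. The closure of a definable null set is null by (D1) and (D3), so it suffices to show that both sets are null.

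*Perceptrons.* The identity of $\mathbb R^n$ is untangled. Lemma B.3, Fubini's theorem and induction on the depth show that $\mathcal N_1$ is null. Replacing $W_1$ by $tW_1$ replaces $f$ by $f_t$. By Lemma B.4, $\mathcal N_2$ meets every such ray in a null set. It is therefore null, by Fubini's theorem with polar coordinates for $W_1$.

*Skip connections.* Fix $\lambda$. For $(z,v)\in\mathbb R^n\times S^{n-1}$, the equation $\mathrm df_zv=0$ prescribes $Lv$ and so has codimension $D$ in $L$. By Lemma A.1, for almost every $L$ the critical set has dimension at most $2n-1-D\le n-2$.

For $z\ne z'$, the derivative of $f(z)-f(z')$ in $L$ is surjective. By Lemma A.2, for almost every $L$ the two tangent spaces at any collision span $\mathbb R^D$, and so they differ. Hence $\mathcal N_1$ is null. Replacing $(\lambda,L)$ by $(t\lambda,tL)$ replaces $f$ by $f_t$, so $\mathcal N_2$ is null as before. ∎

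### B.4 Proof of Theorem 4.5

An analytic map on a connected manifold that is regular somewhere has a critical set of measure zero. Necessity of B1 thus follows from Proposition 4.1.

Now let $f$ be proper analytic and satisfy B1. Put $\mathcal U=\mathcal Z$, or let $\mathcal U$ be the given neighbourhood if $\mathcal Z$ is a ball or cube. Call $x\in f(\mathcal Z)$ *simple* if it has exactly one preimage in $\mathcal U$.

Let $f$ be injective on a set $I\subseteq\mathcal U$ of full measure. Every non-simple value lies in $f(\mathcal U\setminus I)$, which is $\mathcal H^n$-null by (N). By (4), $\mu_\theta$-almost every value is simple. Moreover, $f^{-1}$ is continuous on the simple values. Indeed, if $x_j\to x$, properness keeps the preimages in a compact set, and every cluster point is a preimage of $x$.

**Lemma B.5.** *Let $c$ be an analytic curve in $\mathbb R^D$, defined near $[0,1]$. Suppose that $c(t)$ is simple for $t=0$, for $t=1$ and for almost every $t\in[0,1]$. Then*
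$$d_f\big(f^{-1}(c(0)),f^{-1}(c(1))\big)\le\ell(c|_{[0,1]}).$$

*Proof.* Let $Q$ be the set of $t\in[0,1]$ for which $c(t)$ is simple. Fix $t_0\in[0,1)$. The endpoint $t_0=1$ is treated by reversing time.

By properness there are $t_j\downarrow t_0$ in $Q$ such that $f^{-1}(c(t_j))$ converges to some $z_0$. So $(t_0,z_0)$ lies in the closure of
$$\{(t,z)\in\mathbb R\times\mathcal U:t>t_0,\ f(z)=c(t)\}.$$
Curve selection gives an analytic curve $(t(\tau),\zeta(\tau))$ through $(t_0,z_0)$ that lies in this set for $\tau>0$. Write $t(\tau)-t_0=\tau^mu(\tau)$ with $m\ge1$ and $u(0)>0$, and take $\tau u(\tau)^{1/m}$ as the new parameter. Then
$$f(\zeta(\tau))=c(t_0+\tau^m)\tag{7}$$
for small $\tau>0$, and by analyticity for all small $\tau$. Among all analytic germs $\zeta$ with $\zeta(0)=z_0$ that satisfy (7) for some $m\geq1$, choose one with $m$ minimal.

Suppose that $m$ is even. Then $\zeta(\tau)$ and $\zeta(-\tau)$ have the same image, and this image is simple for almost every small $\tau$. So $\zeta$ is even. In a chart, $\zeta(\tau)=\tilde\zeta(\tau^2)$ with $\tilde\zeta$ analytic. But then $\tilde\zeta$ satisfies (7) with exponent $m/2$, contradicting minimality.

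Hence $m$ is odd, and $\tau\mapsto t_0+\tau^m$ is an increasing homeomorphism onto a neighbourhood of $t_0$. Whenever $t_0+\tau^m\in Q$, the point $\zeta(\tau)$ is the unique preimage of $c(t_0+\tau^m)$ and lies in $\mathcal Z$. Since $\mathcal Z$ is closed in $\mathcal U$, we have $\zeta(\tau)\in\mathcal Z$ whenever $t_0+\tau^m\in[0,1]$.

By compactness, $[0,1]$ can be divided at finitely many points of $Q$ into intervals that each lie in one such neighbourhood. Over each interval, the corresponding $\zeta$ is a $C^1$ curve in $\mathcal Z$ that joins the unique preimages at the two endpoints. Its decoded curve is a monotone reparametrization of that piece of $c$. Concatenating these curves proves the lemma. ∎

To prove (3), let $G\subseteq\mathcal Z_b$ be the set of points that $f_b$ maps to simple values of $f_a$. It has full measure because the models are equivalent and $p_b>0$. The map $B=f_a^{-1}\circ f_b$ is continuous on $G$.

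By Fubini's theorem, almost every segment $[u,v]$ in $\mathcal Z_b$ lies in the interior and has its endpoints and almost all its points in $G$. Lemma B.5 applies to $c=f_b\circ[u,v]$ and gives
$$d_{f_a}(B(u),B(v))\le\ell(f_b\circ[u,v]).$$
Lemma B.1, with $a$ and $b$ exchanged, yields (3).

If $\theta_b$ is also proper analytic and satisfies B1, the reverse inequality holds by symmetry. The two models then assign the same distance to every pair of values that are simple for both. These values have full $\mu$-measure, which proves (1). ∎
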